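\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cf}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Tracking Tubes and the Value of Learning\\ under Small Drifting Input Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a learned model can tighten a tracking tube that must hold for every input delay of size at most $\tau$ and drift rate at most $r$. We consider control-affine systems with matched uncertainty, bounded inputs and a control contraction metric satisfying the Killing condition, with plans that start from trim and with $\tau$ small. For each uncertainty and each plan we find, up to constants, the smallest tube achievable by any causal controller, even one given the exact dynamics. A linear filter that uses no data comes within a factor $O(1/r)$ of it, and this factor cannot be improved. For smooth plans and uncertainties, accurate measurements and $\tau\le r^2\ll1$, we find the exact leading term of the optimal radius and attain it without data. Finally, for H\"older uncertainties that depend on the state and on a known time-varying parameter, we obtain the order of the minimax radius as a function of $\tau$, $r$ and the number of samples.
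\end{abstract}

\section{Introduction}

A motion planner can certify a trajectory as safe if the tracking controller keeps the robot in a known tube around it. Raising the controller bandwidth tightens the tube, but lowers the time-delay margin \cite{hc,lak}. The $\mathcal{CL}_1$-$\mathcal{GP}$ framework of Gahlawat et al.\ \cite{src} proposes learning as the way around this trade-off. The bandwidth stays fixed, a Gaussian process (GP) model cancels most of the uncertainty, and the certified tube shrinks with the learning error.

The tube in \cite{src} is proved for the system without delay. A safety certificate, however, has to hold under the delays that the margin is meant to cover. It is then unclear whether learning helps. A model acts through feedforward, which needs accurate timing, and feedback already removes the slow part of the uncertainty. Comparing the upper bounds of two particular designs cannot decide the matter. One needs the best tube over all controllers, with and without the model.

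\subsection{Our Contributions}

We find these tubes for the class of systems in \cite{src}: matched uncertainty and a control contraction metric (CCM) with the Killing condition. Inputs are bounded, plans start from trim, and the delay bound $\tau$ is small. Let $r$ bound the drift rate of the delay, with $r=1$ standing for arbitrary jitter. Let $\eps\le\tau$ bound the sensor and initial errors, and let $w$ be the input that would produce the planned trajectory on the true system without delay.

\begin{enumerate}
\item \emph{The limit of learning.} With an exact model, the optimal radius is of order $\eps+\Phi_r(w)$, where $\Phi_r$ is an explicit mixed modulus of smoothness. This holds instance by instance. A linear filter without data is within $C/r$ of the optimum, so under jitter no learning method gains more than a constant factor (Theorem~\ref{thm:main}).

\item \emph{The exact constant.} Suppose that the planned input, $w$ and $\dot w$ are Lipschitz, $\tau\le r^2$ and $\eps\le r^2\tau^2$. As $r\to0$, the optimal radius is
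\[
\tfrac12\,r\tau^2\Big(\sup_t\norm{B(x_d(t))\dot w(t)}+O(r^{1/3})\Big),
\]
where $B$ is the input matrix and $x_d$ the planned state. A controller without data attains this (Theorem~\ref{thm:sharp}). Here a perfect model has no value at leading order.

\item \emph{The value of $N$ samples.} Suppose that the plans and the uncertainty are $\kappa$-H\"older with $\kappa\ge1$, and that planned inputs are Lipschitz. Let the uncertainty depend on $n$ states and $l\ge1$ known parameters. With $N$ noisy uniform samples, the minimax radius is of order
\[
\eps+r\tau^2+\tau\min\big\{\tau,\ (\log N/N)^{1/(2\kappa+l+n)}\big\}^{\kappa}
\]
(Theorem~\ref{thm:data}). This identifies the range in which learning does overcome the trade-off, and shows that the factor $1/r$ is sharp.
\end{enumerate}

\subsection{Related Work}

Tracking bounds that improve with the GP error are given in \cite{led19,src}, and Lederer et al.\ \cite{led23} drive such a bound to zero by episodic learning. These are upper bounds for systems without delay. Delay margins of $\mathcal L_1$ control were derived by Cao and Hovakimyan \cite{cao}. In \cite{l1gp} the margin is found numerically to be unaffected by learning, and better performance under a fixed robustness specification is named as the goal.

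The closest work on the effect of delay is that of van de Wouw et al.\ \cite{wouw}. They observe that uncertain delays make feedforward inexact, and they bound the resulting error of a given loop from above. Devasia \cite{dev} determines at which frequencies inverse-model feedforward helps an uncertain linear time-invariant plant. Stability under varying delays is treated in \cite{kao,kar}. Our lower bounds apply to all causal controllers, including those that estimate the delay, and are matched on nonlinear systems.

Measuring adaptation against the best design based on prior information goes back to Zames \cite{zames}. Xie and Guo \cite{xie} found limits of feedback under nonparametric uncertainty. Regret and competitive ratios under a known constant delay are studied in \cite{boffi,yu}, and Schulte et al.\ \cite{schulte} estimate the advantage of perfect knowledge by simulation. We know of no earlier characterization of the optimal tube under an uncertain drifting delay.

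Our controllers are assembled from known parts: binomial disturbance-observer filters \cite{umeno}, a small-gain test for jitter in the manner of \cite{kao}, the Smith predictor \cite{smith}, and pilot pulses as used for synchronization in communications. The estimates by moduli of smoothness and the use of Fano's inequality follow standard methods \cite{devore,tsy}.

\section{Preliminaries and Problem Statement}

The system is
\begin{equation}\label{eq:sys}
\dot x(t)=f(x(t))+B(x(t))\big(u(\phi(t))+h(\xi(t),x(t))\big),\qquad \phi(t)=t-\theta(t),
\end{equation}
with state $x\in\R^n$, command $u\in\R^m$ and known parameter $\xi\in\R^l$. The uncertainty $h$ and the delay $\theta$ are unknown. Fix a compact set $\X\subset\R^n$, a compact neighborhood $\X_1$ of it, and a known bound $\Delta\ge2$. We write $\norm\cdot$ for the Euclidean norm and $\norm\cdot_\infty$ for its supremum over time.

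\begin{assumption}\label{as:1}
The functions $f$ and $B=[b_1,\dots,b_m]$ are smooth near $\X_1$, and $B$ has full column rank. On $\X_1$, the function $h$ is continuous, bounded by $\Delta$ and $\Delta$-Lipschitz in $x$.
\end{assumption}

\begin{assumption}[CCM with the Killing condition \cite{man,src}]\label{as:2}
For a vector field $a$, write $\mathsf L_aM=\partial_aM+(Da)^\top M+M\,Da$. There are a smooth $M(x)\succ0$ and $\lambda>0$ such that, near $\X_1$,
\[
\mathsf L_{b_j}M=0\quad(1\le j\le m),\qquad B^\top M\zeta=0\ \Rightarrow\ \zeta^\top(\mathsf L_fM+2\lambda M)\zeta\le0 .
\]
\end{assumption}

\begin{definition}
A \emph{plan} is a triple $(\xi,x_d,u_d)$ of measurable functions on $[0,\infty)$, constant on $[0,1]$, with $\dot x_d=f(x_d)+B(x_d)u_d$, $x_d(t)\in\X$ and $\norm{u_d}_\infty\le\Delta$. Its \emph{ideal input} is
\[
w(t)=u_d(t)-h(\xi(t),x_d(t)).
\]
The system starts from trim: $u(t)=u_0:=w(0)$ for $t<0$.
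\end{definition}

A trajectory planned with a learned model has this form once the model is absorbed into $u_d$. Plans and delays are extended to $t<0$ by their values at $0$.

\begin{definition}
For $r\in[0,1)$, let $\Theta(\tau,r)$ be the set of $r$-Lipschitz functions $\theta:[0,\infty)\to[0,\tau]$. Let $\Theta(\tau,1)$ consist of all measurable functions with this range. A \emph{controller} $\K$ is a deterministic causal map from the measurement $x+\eta$ to a command with $\norm u_\infty\le U$. Given $h$ and a plan, its \emph{tube radius} is
\[
\rho(\K)=\sup\big\{\norm{x-x_d}_\infty:\ \theta\in\Theta(\tau,r),\ \norm\eta_\infty\le\eps,\ \norm{x(0)-x_d(0)}\le\eps\big\}.
\]
The \emph{optimal radius} is $\rho^\star=\inf_\K\rho(\K)$. A controller is \emph{data-free} if it is designed from the nominal model, the stated bounds, the plan and $u_0$ only.
\end{definition}

The infimum includes controllers designed with exact knowledge of $h$, so no learning method can go below $\rho^\star$.

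\medskip\noindent\textbf{Problem Statement:} Determine $\rho^\star$ for every uncertainty and every plan, and determine how closely it can be approached with no data and with $N$ samples of $h$.\medskip

Assumptions~\ref{as:1} and~\ref{as:2} hold throughout. Constants, including those in $O(\cdot)$, depend only on $f,B,M,\lambda,\X,\X_1,\Delta,U$, on the filter order $k$, and in Theorem~\ref{thm:data} on $\kappa$ and the sampling model. They never depend on $\tau,r,\eps,N$, on $h$ or on the plan. We always assume
\begin{equation}\label{eq:standing}
U\ge U_0,\qquad 0<\tau\le\tau_0,\qquad 0\le\eps\le\tau,
\end{equation}
where $U_0$ is a large constant independent of $U$, and $\tau_0\le1/5$ is a small constant.

\subsection{Roughness of a signal}

Let $g$ be a bounded signal with primitive $\Gamma$, and let $D_\alpha\Gamma(t)=\Gamma(t+\alpha)-\Gamma(t)$. For $k\ge2$ define
\[
\Phi_r(g)=\sup_{\substack{t\in\R,\ 0\le\alpha\le r\tau\\ 0\le\beta\le\tau}}\Big\lVert\int_t^{t+\beta}\big(g(\sigma+\alpha)-g(\sigma)\big)\,d\sigma\Big\rVert,\qquad
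\Psi_k(g)=\sup_{t\in\R,\ 0\le\beta\le\tau}\norm{D_\beta^k\Gamma(t)} .
\]
Thus $\Phi_r(g)$ is the error accumulated over one delay when $g$ is mistimed by the amount that the delay can drift in that time. The integral equals $D_\alpha D_\beta\Gamma(t)$, and its supremum over $t$ is symmetric and subadditive in $\alpha$ and $\beta$. Hence
\begin{equation}\label{eq:mod}
\Phi_r(g)\le\min\{2r\tau\norm g_\infty,\ r\tau^2\operatorname{Lip}g\},\qquad 2^{2-k}\Psi_k\le\Psi_2\le\Phi_1,\qquad r\Phi_1\le2\Phi_r .
\end{equation}
Both functionals are seminorms that vanish on constants.

\subsection{The actuated error}

Put $e=x-x_d$ and $B_d=B(x_d)$. Let $G(t)$ be the matrix $(B^\top MB)^{-1}B^\top M$ evaluated at $x_d(t)$. The \emph{actuated error} is $y=Ge$, and its measured value is $y_m=G(e+\eta)$. Since the inputs are bounded, $\dot e=B_d(u\circ\phi-w)+O(\norm e)$. Also $G$ is Lipschitz and $GB_d=\mathbb I_m$. So there are constants $R_0>0$ and $C_0\ge1$ such that, under any controller and while $\norm e\le R_0$,
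\begin{equation}\label{eq:int}
\dot y=u\circ\phi-w+d,\qquad \norm{d(t)}\le C_0\norm{e(t)} .
\end{equation}
Appendix~\ref{app:red} uses the CCM to bound $e$ in terms of $y$. Our controllers therefore act on $y_m$ alone and compute no geodesics.

\section{Optimal Tubes with and without Learning}

We first describe the controllers. Each ends with a saturation at level $U$, which will turn out to be inactive.

\paragraph{Filter.} For $k\ge2$ let
\begin{equation}\label{eq:filter}
\Cf(s)=1-\frac{s^k(s+(k+1)\omega)}{(s+\omega)^{k+1}},\qquad u_a=-s\,\Cf(s)\Big[y_m-\int_0^tu_a\Big],
\end{equation}
with zero initial state and $u_a=0$ for $t<0$. The filter $\Cf$ has relative degree two, and $\norm{s\Cf(s)}_{\mathcal L_1}$ is proportional to $\omega$. We fix $\omega$ by $\tau\norm{s\Cf(s)}_{\mathcal L_1}=1/2$. The data-free controller $\K_0$ is $u=u_0+u_a$ with $k=2$.

\paragraph{Delay estimate.} Let $0<r\le1/10$ and $H>0$, and let $\mathbf e_1$ be the first basis vector. The \emph{pilot} $\pi(t)$ equals $H\mathbf e_1$ on the intervals $[4i\tau,(4i+r)\tau)$, $i=0,1,\dots$, and is zero elsewhere. Let $p_i\in\{0,\dots,\lceil1/r\rceil\}$ maximize the increment of $\mathbf e_1^\top y_m$ over
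\[
I_{i,p}=[(4i+pr)\tau,\ (4i+(p+1)r)\tau].
\]
Set $\hat\theta=\tau\min\{p_ir,1\}$ on $[(4i+2)\tau,(4i+6)\tau)$, and $\hat\theta=0$ before $2\tau$. This estimate is causal.

\paragraph{Learned feedforward.} Let $\nu$ be any measurable model of $h$ with $\norm\nu\le\Delta$, and let $\gamma>0$ be a target accuracy. The predicted input is $\hat w=u_d-\nu(\xi,x_d)+\text{const}$, with the constant fixed by $\hat w(0)=u_0$. Put $r'=\max\{r,\gamma/\tau\}$. The constants $K$ and $r_0\le1/10$ are chosen in Appendix~\ref{app:ctrl}. If $r'>r_0$, let $\K_{\nu,\gamma}=\K_0$. Otherwise $\K_{\nu,\gamma}$ is
\begin{equation}\label{eq:ff}
u(t)=\bar w(t+\hat\theta(t))+\pi(t)+u_a(t),\qquad \bar w(t)=\frac1{r'\tau}\int_t^{t+r'\tau}\hat w,
\end{equation}
where the pilot uses $r'$ in place of $r$, and $H=K\gamma/(r'\tau)$.

The next theorem is proved in Appendix~\ref{app:ctrl}.

\begin{theorem}\label{thm:ctrl}
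Let Assumptions~\ref{as:1}, \ref{as:2} and \eqref{eq:standing} hold. For every $r\in[0,1]$, every $h$ and every plan:
\begin{enumerate}
\item[(a)] $\rho(\K_0)\le C(\eps+\Phi_1(w))$.
\item[(b)] For all $\nu$ and $\gamma$, $\ \rho(\K_{\nu,\gamma})\le C(\gamma+\eps+\Phi_1(w)+\Phi_1(\hat w))$.
\item[(c)] If $\gamma\ge\eps+\Phi_r(\hat w)+\Phi_r(w-\hat w)+\Psi_k(w-\hat w)$, then $\rho(\K_{\nu,\gamma})\le C\gamma$.
\end{enumerate}
\end{theorem}

Our main result shows that these guarantees reach the limit of what a model can provide.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1}, \ref{as:2} and \eqref{eq:standing} hold. For every $r\in[0,1]$, every $h$ and every plan,
\[
c\big(\eps+\Phi_r(w)\big)\le\rho^\star\le C\big(\eps+\Phi_r(w)\big).
\]
Moreover, for $r>0$ the data-free filter satisfies $\rho(\K_0)\le(C/r)\,\rho^\star$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:ctrl}(c) with $\nu=h$. The last claim follows from the lower bound, Theorem~\ref{thm:ctrl}(a) and \eqref{eq:mod}.

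For the lower bound, let a controller have radius $\rho$. The initial error gives $\rho\ge\eps$. Since $\Phi_r(w)\le4\Delta\tau$, we may assume $\rho\le R_0$. Fix $0\le\alpha\le r\tau/4$, $0\le\beta\le\tau/2$ and $t\ge\tau/4$, and put $t_0=t-\tau/4$. Consider two runs with $\eta=0$ and $e(0)=0$. Run $0$ has $\theta_0\equiv\tau$. In run $1$ the delay equals $\tau$ until $t_0$, falls linearly to $\tau-\alpha$ at time $t$, and then stays constant. Both delays are admissible, and the two runs issue the same commands up to $t_0$. For $\sigma\in[t,t+\beta]$,
\[
\phi_1(\sigma)=\phi_0(\sigma+\alpha)\le t_0 .
\]
So run $1$ applies at time $\sigma$ the input that run $0$ applies at time $\sigma+\alpha$. By \eqref{eq:int},
\[
\int_t^{t+\beta}\big(w(\sigma+\alpha)-w(\sigma)\big)d\sigma=\int_t^{t+\beta}\big[(\dot y_1-d_1)(\sigma)-(\dot y_0-d_0)(\sigma+\alpha)\big]d\sigma=O(\rho).
\]
For $t<\tau/4$ the left side vanishes. Subadditivity extends the bound to $\alpha\le r\tau$ and $\beta\le\tau$ at the cost of a factor $8$.
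\end{proof}

For smooth problems the factor $C/r$ disappears. The next theorem is proved in Appendix~\ref{app:sharp}, where the controller is given explicitly.

\begin{theorem}\label{thm:sharp}
Let Assumptions~\ref{as:1}, \ref{as:2} and \eqref{eq:standing} hold. There is a constant $r_1>0$ such that, for $0<r\le r_1$, $\tau\le r^2$ and $\eps\le r^2\tau^2$, a data-free controller $\K_\sharp$ has the following property. Whenever $u_d$, $w$ and $\dot w$ are $\Delta$-Lipschitz,
\[
\tfrac12r\tau^2(L-Cr)\ \le\ \rho^\star\ \le\ \rho(\K_\sharp)\ \le\ \tfrac12r\tau^2(L+Cr^{1/3}),\qquad L=\norm{B_d\dot w}_\infty .
\]
In particular, for a fixed instance with $L>0$, $\rho(\K_\sharp)/\rho^\star\to1$ as $r\to0$ in this regime.
\end{theorem}

We turn to finite data. Let $\kappa\ge1$ and $l\ge1$, and let $\mathcal Z$ be a closed cube containing $[0,1]^l\times\X_1$ in its interior. The norm $\norm\cdot_{C^\kappa}$ is the sum of the supremum norms of the derivatives of order less than $\kappa$ and the H\"older seminorm, of exponent $\kappa+1-\lceil\kappa\rceil$, of the highest one. Let $\mathcal H$ be the set of $h$ with $\norm h_{C^\kappa(\mathcal Z)}\le\Delta$. Let $\mathcal P$ be the set of plans for which $\xi(t)\in[0,1]^l$, $u_d$ is $\Delta$-Lipschitz, and $z_d=(\xi,x_d)$ satisfies $\norm{z_d-z_d(0)}_{C^\kappa}\le\Delta$.

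The data are $N\ge2$ values of $h$ at independent uniform points of $\mathcal Z$, with independent centered Gaussian noise of a fixed positive variance in each component. A \emph{design rule} assigns a controller to the data, the plan and $u_0$. Let $\rho_N$ be the infimum of all $\rho$ for which some rule satisfies
\[
\Pr\{\rho(\K)\le\rho\text{ for all plans in }\mathcal P\}\ge3/4\qquad\text{for every }h\in\mathcal H .
\]

\begin{theorem}\label{thm:data}
Let Assumptions~\ref{as:1}, \ref{as:2} and \eqref{eq:standing} hold, and let $\mathcal P$ be nonempty. Put $q_N=(\log N/N)^{1/(2\kappa+l+n)}$. For all $r\in[0,1]$ and $N\ge2$,
\[
c\ \le\ \frac{\rho_N}{\eps+r\tau^2+\tau\min\{\tau,q_N\}^\kappa}\ \le\ C .
\]
\end{theorem}

The proof is in Appendix~\ref{app:data}. We close the section with three comments.

First, data improve the order of the minimax tube exactly when
\[
r\ll\tau^{\kappa-1},\qquad \eps\ll\tau^{\kappa+1},\qquad N/\log N\gg\tau^{-(2\kappa+l+n)} .
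\]
The improvement stops once $\tau q_N^\kappa$ falls to $\eps+r\tau^2$. Now take $\kappa=1$, $\eps=0$ and $N=2$. Every data-free design then has an instance with radius at least $c\tau^2$, whereas $\rho^\star\le Cr\tau^2$ on all instances. So no data-free design improves on the order $1/r$ in Theorem~\ref{thm:main}.

Second, Theorem~\ref{thm:ctrl}(c) gives a computable certificate. Let $\nu$ be a GP mean clipped at $\Delta$, with a uniform error bound $\norm{h-\nu}\le\Delta_{\hat h}$ as in \cite{led19,src}. By \eqref{eq:mod}, $\gamma=\eps+\Phi_r(\hat w)+2^k\tau\Delta_{\hat h}$ is admissible. No bound on the derivatives of the learning error is needed. If the error bound is false, part (b) still applies.

Third, the theorems concern Euclidean tubes that must hold under the delay. They do not conflict with the delay-free bounds of \cite{src}, and they do not limit what a model can do for the planner's cost. Apart from the leading term in Theorem~\ref{thm:sharp}, the constants are not optimized and may be large.

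\section{Illustrative Examples}

\begin{example}[Switching input]
Suppose that $w$ is constant except for one jump of size $A$. Then $\Phi_r(w)=Ar\tau$. If the jump is replaced by a ramp of duration $T\ge2\tau$, then $\Phi_r(w)=Ar\tau^2/T$. For $\eps=0$ and $r>0$, smoothing the plan therefore shrinks the optimal tube by a factor of order $T/\tau$. No model can achieve this on the original plan.
\end{example}

\begin{example}[Oscillating input]
Let $w(t)=u_0+A\sin(\Omega(t-1))\mathbf e_1$ for $t\ge1$. For $\eps=0$, Theorem~\ref{thm:main} shows that $\rho^\star$ is of order
\[
\frac A\Omega\,\min\{1,\Omega\tau\}\,\min\{1,\Omega r\tau\}.
\]
Above the frequency $1/(r\tau)$ this is $A/\Omega$, which $\K_0$ already achieves. The timing is then too uncertain to cancel the oscillation, even if it is known exactly.
\end{example}

\section{Conclusion}

For systems with matched uncertainty and a CCM with the Killing condition, the value of learning under a small input delay is governed by the drift rate $r$ of the delay. For plans that start from trim, learning gains at most a factor of order $1/r$. It gains that much for Lipschitz uncertainties and enough data. It gains nothing at leading order in the smooth regime of Theorem~\ref{thm:sharp}. The exact constant for fixed $r$, tubes on selected outputs, and unmatched uncertainty are not settled here.

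\appendix

\section{Reduction to a Delayed Integrator}\label{app:red}

We first bound the full error by the actuated error. We then transfer guarantees from \eqref{eq:int} to \eqref{eq:sys}. We decrease $R_0$ and increase $C_0$ as needed.

\begin{lemma}[Unactuated error]\label{lem:zero}
Suppose that $\norm e\le R_0$ on $[0,T]$, and take suprema over this interval. Then $\norm e_\infty\le C_0(\eps+\norm y_\infty)$. If moreover $u_d$ is $\Delta$-Lipschitz and $y=\dot P+\bar y$, then
\begin{equation}\label{eq:fine}
\norm{e-B_dy}_\infty\le C\big(\eps+\norm P_\infty+\norm{\bar y}_\infty+(\norm{u\circ\phi-w}_\infty+\norm e_\infty)\norm e_\infty\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu=u\circ\phi+h(\xi,x)$ and $A=Df(x)+\sum_j\mu_jDb_j(x)$. Taylor's formula gives
\[
\dot e=Ae+B_d(\mu-u_d)+O(\norm e^2).
\]
Let $\Pi(t)$ project along the range of $B_d$ onto its $M(x)$-orthogonal complement. It is Lipschitz in $t$. Write $\equiv$ for equality modulo the range of $B_d$.

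We claim that $\zeta=\Pi\zeta$ and $\dot\zeta\equiv A\zeta+g$ imply $\norm\zeta_\infty\le C(\norm{\zeta(0)}+\norm g_\infty)$. Put $V=\zeta^\top M(x)\zeta$. The Killing condition and $\zeta^\top M(x)B_d=0$ give
\[
\dot V=\zeta^\top\mathsf L_fM(x)\,\zeta+2\zeta^\top M(x)g .
\]
The vector $\zeta$ is within $C\norm e\norm\zeta$ of the kernel of $B(x)^\top M(x)$. For small $R_0$, Assumption~\ref{as:2} thus gives $\dot V\le-\lambda V+C\sqrt V\norm g$. The claim follows.

Let $z=\Pi e$. Then $e=z+B_dy'$ with $y'=y+O(\norm e^2)$, and so
\[
\dot z\equiv Az+(AB_d-\dot B_d)y+O(\norm e^2).
\]
The claim yields $\norm e_\infty\le C(\eps+\norm y_\infty+\norm e_\infty^2)$. The last term is absorbed for small $R_0$.

For \eqref{eq:fine}, let $R=\big(Df(x_d)+\sum_ju_{d,j}Db_j(x_d)\big)B_d-\dot B_d$. This matrix is bounded and Lipschitz in $t$. It differs from $AB_d-\dot B_d$ by $O(\norm{u\circ\phi-w}+\norm e)$. Since $Ry\equiv\Pi Ry$, the vector $\zeta=z-\Pi RP$ satisfies
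\[
\dot\zeta\equiv A\zeta+O\big(\norm P+\norm{\bar y}+(\norm{u\circ\phi-w}+\norm e)\norm e\big).
\]
Apply the claim again, and use $e-B_dy=\zeta+\Pi RP+O(\norm e^2)$.
\end{proof}

\begin{lemma}[Transfer]\label{lem:transfer}
Let $D,Y>0$ satisfy $2C_0(\eps+Y)\le\min\{R_0,D/C_0\}$. Connect one of our controllers, without its saturation, to $\dot y=u\circ\phi-w+d$. Suppose that it gives $\norm y_\infty\le Y$ and $\norm u_\infty\le U$ for all admissible delays, noises and initial errors, and for every measurable $d$ with $\norm d_\infty\le D$. Then, in the loop with \eqref{eq:sys}, the saturation is inactive, $\norm d_\infty\le D$, and $\norm e_\infty\le C_0(\eps+Y)$.
\end{lemma}

\begin{proof}
Suppose that $\norm e$ first reaches $2C_0(\eps+Y)$ at time $T$. On $[0,T]$ we have \eqref{eq:int} with $\norm d\le D$. Treat this $d$, extended by zero, as an external signal. The integrator loop has a unique solution with or without saturation. Indeed, the filter is linear and strictly proper, the saturation is Lipschitz, and the other parts use finitely many past samples. The solution without saturation respects the level $U$, so the two solutions agree. Lemma~\ref{lem:zero} now gives $\norm{e(T)}\le C_0(\eps+Y)$, a contradiction. Hence there is no such $T$, and the same reasoning on every finite interval proves the lemma.
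\end{proof}

\section{Proof of Theorem~\ref{thm:ctrl}}\label{app:ctrl}

For $r<1$, the map $\phi$ is an increasing bi-Lipschitz bijection of $\R$. We write $\psi=\phi^{-1}$. We will use the following consequence of the change of variables formula. If $\chi$ is Lipschitz and $|\dot\chi-1|\le r<1$, then
\begin{equation}\label{eq:tc}
\Big\lVert\int_{t_1}^{t_2}p\circ\chi-\int_{a_1}^{a_2}p\Big\rVert\le\big(r(t_2-t_1)+|\chi(t_1)-a_1|+|\chi(t_2)-a_2|\big)\operatorname*{ess\,sup}\norm p .
\end{equation}
The supremum is over the convex hull of the points $a_i$ and $\chi(t_i)$.

\begin{lemma}[Timing]\label{lem:pilot}
Let $\theta\in\Theta(\tau,r)$ with $0<r\le1/10$, and fix $i$. Suppose that the increment of $y_m-\int\pi\circ\phi$ over each $I_{i,p}$ has norm less than $Hr\tau/6$. Then $|\hat\theta-\theta|\le8r\tau$ on $[(4i+2)\tau,(4i+6)\tau)$.
\end{lemma}

\begin{proof}
Pulse $i$ is applied on an interval that starts at $a=\psi(4i\tau)$ and has length between $r\tau/(1+r)$ and $2r\tau$. The intervals $I_{i,p}$ cover it and meet no other pulse. One of them overlaps it in length at least $r\tau/3$, and there the increment of $\mathbf e_1^\top y_m$ exceeds $Hr\tau/6$. On intervals that miss the pulse, the increment is below $Hr\tau/6$. So $I_{i,p_i}$ meets the pulse, and $p_ir\tau$ is within $2r\tau$ of $a-4i\tau=\theta(a)$. Finally, $\theta$ changes by at most $6r\tau$ between $a$ and $(4i+6)\tau$.
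\end{proof}

In the rest of this appendix we subtract $u_0$ from $u,w,\hat w$, measure time in units of $\tau$, and multiply these inputs and $d$ by $\tau$. This leaves $y$, $r$, $\Phi_r$ and $\Psi_k$ unchanged. The delay now lies in $[0,1]$, and $w=\hat w=0$ on $(-\infty,5]$. Let $\norm q_*$ be the supremum of $\norm{\int_Iq}$ over intervals $I$ of length at most one. The constants in the analysis of the integrator do not depend on $U$.

\begin{lemma}[Filter]\label{lem:filter}
Let $v\in C^{k-1}(\R)$ vanish on $(-\infty,0]$, and let $\theta$ be any measurable delay. If $\dot y=(u_a-v)\circ\phi+q$, then
\[
\norm y_\infty+\norm{u_a-v}_\infty\le C\big(\eps+\norm q_*+\norm{v^{(k-1)}}_\infty\big).
\]
\end{lemma}

\begin{proof}
Let $E$ be the sum in parentheses, and put $q=0$ for $t<0$. Define $\bar q(t)=\int_{t-1}^tq$ and $P(t)=\int_0^1\big(\int_{t-\sigma}^tq\big)d\sigma$. Then $q=\dot P+\bar q$, and both $P$ and $\bar q$ are bounded by $E$. Put
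\[
\tilde u=u_a-v,\qquad S=y_m-y+y(0)+P,\qquad Q=\bar q+\tilde u\circ\phi-\tilde u .
\]
Then $\norm S_\infty\le CE$ and $y_m-\int u_a=S+\int(Q-v)$. Substitution in \eqref{eq:filter} gives
\[
\tilde u=-s\Cf S-\Cf Q-\frac{1-\Cf}{s^{k-1}}\,v^{(k-1)},\qquad
y_m=(1-\Cf)S+\frac{1-\Cf}{s}\,Q-\frac{1-\Cf}{s^k}\,v^{(k-1)} .
\]
All these transfer functions are stable and proper, and those in the first formula remain so after multiplication by $s$. On any finite interval $[0,T]$ we have $\norm Q_\infty\le E+\norm{\dot{\tilde u}}_\infty<\infty$. Differentiating the first formula and using $\norm{s\Cf}_{\mathcal L_1}=1/2$ gives
\[
\norm{\dot{\tilde u}}_\infty\le CE+\tfrac12\norm{\dot{\tilde u}}_\infty .
\]
Hence $\norm Q_\infty\le CE$, uniformly in $T$. The two formulas now give the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ctrl}]
We analyze the integrator first and transfer the bounds at the end.

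\emph{Step 1: part (a).} Let $v(t)=\int_0^1\int_0^1w(t+\alpha+\beta)\,d\alpha\,d\beta$. Then $\norm{\dot v}_\infty\le\Phi_1(w)$ and $\norm{v-w}_*\le2\Phi_1(w)$. Lemma~\ref{lem:filter} with $k=2$ and $q=(v\circ\phi-v)+(v-w)+d$ gives
\begin{equation}\label{eq:a}
\norm y_\infty+\norm{u_a-v}_\infty\le C(\eps+\Phi_1(w)+\norm d_\infty).
\end{equation}
If $r'>r_0$, part (b) follows from part (a). So does part (c). Indeed, in original units either $r>r_0$ or $\gamma>r_0\tau$, and in both cases \eqref{eq:mod} gives $\Phi_1(w)\le C\gamma$.

From now on let $r'\le r_0$, and rename $r'$ as $r$. This only enlarges the set of delays. Put
\[
g=w-\hat w,\qquad E=\eps+\Phi_r(\hat w)+\Phi_r(g)+\Psi_k(g),\qquad E_1=\eps+\Phi_1(w)+\Phi_1(\hat w).
\]
By \eqref{eq:mod}, $E\le CE_1$ and $E_1\le CE/r$. The renaming adds at most $C\gamma$ to $E$, so $E\le C\gamma$ under the hypothesis of (c).

\emph{Step 2: a comparison input.} Let $\Gamma$ be a primitive of $g$. By Whitney's theorem \cite{whitney}, on each unit interval $\Gamma$ is uniformly within $C\Psi_i(g)$ of a polynomial of degree less than $i$. We use this for $i=2$ and $i=k$. Choose $\Lambda\in C_c^\infty(0,1)$ with $\int\Lambda p=p(0)$ for all polynomials $p$ of degree less than $k$, and let $\bar g(t)=\int\Lambda(\sigma)g(t+\sigma)\,d\sigma$. A primitive of $g-\bar g$ is $\Gamma(t)-\int\Lambda(\sigma)\Gamma(t+\sigma)\,d\sigma$. Also
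\[
\bar g^{(j)}(t)=(-1)^{j+1}\int\Lambda^{(j+1)}(\sigma)\Gamma(t+\sigma)\,d\sigma,
\]
and $\Lambda^{(j+1)}$ annihilates polynomials of degree at most $j$. Therefore
\[
\norm{g-\bar g}_*+\norm{\bar g^{(k-1)}}_\infty\le CE,\qquad \norm{\bar g^{(j)}}_\infty\le C\Psi_2(g)\le CE/r\quad(1\le j<k).
\]

Let $\bar\theta$ be the convolution of $\theta$ with a fixed smooth probability density supported in $(0,1)$. Then $|\bar\theta-\theta|\le r$ and $|\bar\theta^{(j)}|\le Cr$ for $1\le j<k$. Define $v(t)=\bar g(t+\bar\theta(t))$, which vanishes for $t\le0$. In the chain rule for $v^{(k-1)}$, every term contains either $\bar g^{(k-1)}$ or a derivative of $\bar\theta$ of order at least two. Moreover $|\phi(t)+\bar\theta(\phi(t))-t|\le2r$. Hence
\[
\norm{v^{(k-1)}}_\infty+\norm{v\circ\phi-\bar g}_\infty\le CE .
\]
Let $\chi=\phi+\hat\theta\circ\phi$, so that $|\chi(t)-t|\le1$. By \eqref{eq:ff},
\begin{equation}\label{eq:split}
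\dot y=(u_a-v)\circ\phi+\pi\circ\phi+q_1+q_2,
\end{equation}
where
\[
q_1=\bar w\circ\chi-\bar w,\qquad q_2=(\bar w-\hat w)+(\bar g-g)+(v\circ\phi-\bar g)+d .
\]
Since $\norm{\bar w-\hat w}_*\le\Phi_r(\hat w)$, we have $\norm{q_2}_*\le CE+\norm d_\infty$. Also $\norm{\pi\circ\phi}_*\le2K\gamma$.

\emph{Step 3: part (b).} The definition of $\bar w$ gives
\begin{equation}\label{eq:osc}
\norm{\bar w(t)-\bar w(t')}\le\Phi_r(\hat w)/r\qquad\text{for }|t-t'|\le1 .
\end{equation}
An interval of length at most one splits into at most two pieces on which $\hat\theta\circ\phi$ is constant. On a piece $[t_1,t_2)$, put $a=\chi(t_1)-t_1$. Apply \eqref{eq:tc} to $p=\bar w-\bar w(t_1)$ with $a_i=t_i+a$. With \eqref{eq:osc} this gives
\begin{equation}\label{eq:shift}
\Big\lVert\int_{t_1}^{t_2}q_1\Big\rVert\le\Big\lVert\int_{t_1}^{t_2}\big(\bar w(t+a)-\bar w(t)\big)dt\Big\rVert+4\Phi_r(\hat w).
\end{equation}
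Here $|a|\le1$, and $\bar w$ is an average of translates of $\hat w$. So $\norm{q_1}_*\le10\Phi_1(\hat w)$, whatever the values of $\hat\theta$. Lemma~\ref{lem:filter} gives
\begin{equation}\label{eq:b}
\norm y_\infty+\norm{u_a-v}_\infty\le C(K\gamma+E_1+\norm d_\infty),
\end{equation}
with $C$ independent of $K$.

\emph{Step 4: part (c).} Now $E\le C\gamma$ and $E_1\le C\gamma/r$. Let $\norm d_\infty\le\gamma$ and $rK\le1$. Integrate \eqref{eq:split} over an interval of length $r$. Bound the first term by \eqref{eq:b} and $q_1$ by \eqref{eq:osc}. The increment of $y_m-\int\pi\circ\phi$ is then at most $C_1\gamma$, with $C_1$ independent of $K$. Choose $K=7C_1$ and $r_0=\min\{1/10,1/K\}$.

Lemma~\ref{lem:pilot} gives $|\hat\theta-\theta|\le8r$ for $t\ge2$. Hence $|a|\le9r$ in \eqref{eq:shift} on pieces where $\phi\ge2$. On the other pieces $q_1=0$. By subadditivity, $\norm{q_1}_*\le26\Phi_r(\hat w)$. A second use of Lemma~\ref{lem:filter} gives
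\begin{equation}\label{eq:c}
\norm y_\infty+\norm{u_a-v}_\infty\le C\gamma .
\end{equation}

\emph{Step 5: transfer.} Return to original units. Let $Z$ be $\eps+\Phi_1(w)$ in part (a), $\gamma+E_1$ in part (b), and $\gamma$ in part (c). If $Z=0$, use an arbitrarily small positive number instead. In each case $\eps\le Z\le C\tau$. For $\norm d_\infty\le Z/\tau$, the bounds \eqref{eq:a}, \eqref{eq:b} and \eqref{eq:c} give $\norm y_\infty\le CZ$ and $\norm{u_a-v}_\infty\le CZ/\tau\le C$. The signals $v$ and $\bar w$ are bounded by $C\Delta$, and $H\le K$. So $\norm u_\infty\le U_0$ for a suitable $U_0$. For small $\tau_0$, Lemma~\ref{lem:transfer} applies with $D=Z/\tau$ and $Y=CZ$. This proves all three parts.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We work in original units under the hypotheses of the theorem, with $r_1$ small.

\begin{lemma}[Lower bound]\label{lem:low}
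Every controller has radius $\rho\ge\frac12r\tau^2(L-Cr)$.
\end{lemma}

\begin{proof}
We may assume $\rho\le R_0$. Fix $t_*\ge0$ and $t_0\in[t_*,t_*+\tau]$, and put $b=(1-2r)\tau$. Consider three runs with $\eta=0$, $e(0)=0$ and the delays
\[
\theta_0\equiv(1-r)\tau,\qquad \theta_\pm(t)=\theta_0\mp r\min\{\max\{t-t_0,0\},b\}.
\]
These are admissible and lie in $[b,\tau]$. Run $0$ does not depend on $t_0$. The three runs issue the same commands up to $t_0$, and for $0\le\sigma\le b$,
\[
\phi_\pm(t_0+\sigma)=\phi_0(t_0+(1\pm r)\sigma)\le t_0 .
\]
Thus \eqref{eq:int} gives
\begin{multline*}
y_\pm(t_0+b)-y_0(t_0)=\int_0^b\big[w(t_0+(1\pm r)\sigma)-w(t_0+\sigma)\big]d\sigma\\
+\frac{y_0(t_0+(1\pm r)b)-y_0(t_0)}{1\pm r}+O(\tau\rho).
\end{multline*}
Put $S(t_0)=y_0(t_0+(1+r)b)-y_0(t_0+(1-r)b)$. Subtracting, and using $\tau\le r$, we get
\[
(y_+-y_-)(t_0+b)=rb^2\dot w(t_*)+S(t_0)+O(r\rho+r\tau^3).
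\]
In each run $\dot e=B_d\dot y+O(\rho)$. Integration by parts from $t_0$ shows that, at time $t_0+b$, we have $B_d(t_*)(y_+-y_-)=e_+-e_-+O(\tau\rho)$. Therefore
\[
\big\lVert B_d(t_*)\big(rb^2\dot w(t_*)+S(t_0)\big)\big\rVert\le2\rho+C(r\rho+r\tau^3).
\]
The function $S$ is a difference of two translates of $y_0$ at distance $2rb$. So its average over $t_0\in[t_*,t_*+\tau]$ is $O(r\rho)$. Average the inequality and take the supremum over $t_*$. This gives $(2+Cr)\rho\ge rb^2L-Cr\tau^3$, and the lemma follows because $L\le C$.
\end{proof}

We now define $\K_\sharp$. Put $\delta=r^{1/3}$, so that $\tau\le\delta^6$ and $\eps\le\delta^6\tau^2$. Let $\ell=\delta\tau$ and $t_j=2\tau+j\ell$ for $j\ge0$. The command is $u=\bar u+\pi$, with pilot height $H=40\Delta\delta^2\tau$. Here $\bar u=u_0$ before $t_0$, and
\[
\bar u(t)=c_j+a_j(t-t_j)\qquad\text{on }[t_j,t_{j+1}).
\]
Write $\hat\theta_j=\hat\theta(t_j)$, $\check w(t)=\bar u(t-\hat\theta(t))$ and $\bar u_j(t)=\bar u(t)-a_j(t-t_j)$. The coefficients are computed at time $t_j$, in this order, from
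\begin{gather}
a_j=\delta^{-4}\big[\check w(t_j-\ell)-\check w(t_j-\ell-\delta^4)\big],\notag\\
\ell\beta_j=y_m(t_j)-y_m(t_j-\ell)-\int_{t_j-\ell-\hat\theta_j}^{t_j-\hat\theta_j}\bar u_j,\label{eq:beta}\\
y_m(t_j)+\int_{t_j-\hat\theta_j}^{t_j}\bar u_j+\ell c_j+(\hat\theta_j+\ell)\beta_j=0 .\label{eq:dead}
\end{gather}
Thus $a_j$ estimates $\dot w$, $\beta_j$ estimates the current offset, and $c_j$ sets the predicted error to zero.

\begin{lemma}[Error of the predictor]\label{lem:pred}
Connect $\K_\sharp$ to the integrator, with $\norm d_\infty\le\delta^6\tau$. Then $u\circ\phi-w=O(\delta^2\tau)$, and for all $t\ge0$,
\begin{equation}\label{eq:J}
y(t)=-\dot w(t)J(t)+O(\delta^4\tau^2),\qquad J(t)=\int_{\phi(t)}^t\big(\theta(\sigma)-\theta(\phi(t))\big)\,d\sigma .
\end{equation}
\end{lemma}

\begin{proof}
Note that $|J|\le r\tau^2/2$ and $|\dot J|\le3r\tau$. Over any interval of length at most $3\tau$, the pilot, $d$ and the noise contribute $O(\delta^5\tau^2)$ to an increment of $y$ or $y_m$. Let $s_j=\psi(t_j)$. We prove by induction that
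\begin{equation}\label{eq:ind}
\norm{\bar u\circ\phi-w}\le3\Delta\delta^2\tau\ \text{ on }(-\infty,s_j),\qquad \norm{y(s_j)}\le\Delta\delta^3\tau^2 .
\end{equation}
Before $s_0\le3\tau$ we have $\bar u\circ\phi=w=u_0$. So \eqref{eq:ind} holds for $j=0$, and \eqref{eq:J} holds on $[0,s_0]$. Assume \eqref{eq:ind} for some $j$. The estimates below use only this hypothesis, so their constants do not depend on $j$.

\emph{Delay and slope.} By \eqref{eq:ind} and the choice of $H$, Lemma~\ref{lem:pilot} gives $|\hat\theta-\theta|\le8r\tau$ on $[2\tau,t_j]$. Hence $\check w=w+O(\delta^2\tau)$ before $t_j$, and
\[
a_j=\dot w(t_j)+O(\delta^{-2}\tau+\delta^4+\ell)=\dot w(t_j)+O(\delta^4).
\]

\emph{Centering.} Let $b(t)=a_j(\phi(t)-t_j)-w(t)$, and put
\[
\tilde b=b-b(t_j),\qquad \tilde p=\bar u_j+b(t_j),\qquad \tilde\beta=\beta_j-b(t_j),\qquad \tilde c=c_j+b(t_j).
\]
Then $\bar u\circ\phi-w=\tilde p\circ\phi+\tilde b$. Equations \eqref{eq:beta} and \eqref{eq:dead} remain true with $(\tilde p,\tilde\beta,\tilde c)$ in place of $(\bar u_j,\beta_j,c_j)$. For $|t-t_j|\le2\tau$,
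\begin{equation}\label{eq:btilde}
\tilde b(t)=-\dot w(t_j)\big(\theta(t)-\theta(t_j)\big)+O(\delta^4\tau).
\end{equation}
In particular $\tilde b=O(\delta^3\tau)$ there. By \eqref{eq:ind}, $\tilde p=O(\delta^2\tau)$ on $[t_j-2\tau,t_j)$.

\emph{Prediction.} Apply \eqref{eq:tc} to $\tilde p$ and $\phi$ on $[t_j-\ell,t_j]$ and on $[t_j,s_j]$, comparing with the integrals in \eqref{eq:beta} and \eqref{eq:dead}. Both errors are $O(r\tau\cdot\delta^2\tau)=O(\delta^5\tau^2)$. Thus
\begin{align*}
\ell\tilde\beta&=\int_{t_j-\ell}^{t_j}\tilde b+O(\delta^5\tau^2)=O(\delta^5\tau^2),\\
y(s_j)&=y_m(t_j)+\int_{t_j-\hat\theta_j}^{t_j}\tilde p+\int_{t_j}^{s_j}\tilde b+O(\delta^5\tau^2).
\end{align*}
So $\tilde\beta=O(\delta^4\tau)$. Now \eqref{eq:dead} and \eqref{eq:btilde} give
\begin{equation}\label{eq:key}
y(s_j)+\ell\tilde c=-\dot w(t_j)J(s_j)+O(\delta^4\tau^2).
\end{equation}

\emph{Closing the induction.} By \eqref{eq:ind} and \eqref{eq:key}, $\norm{\tilde c}\le(\frac32\Delta+O(\delta))\delta^2\tau$. On $[s_j,s_{j+1})$ we have $\bar u\circ\phi-w=\tilde c+\tilde b$. For small $\delta$ this gives the first part of \eqref{eq:ind} for $j+1$. It also gives
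\begin{equation}\label{eq:aff}
y(t)=y(s_j)+(t-s_j)\tilde c+O(\delta^4\tau^2)\qquad\text{on }[s_j,s_{j+1}].
\end{equation}
Since $s_{j+1}-s_j=\ell(1+O(r))$, \eqref{eq:key} yields $y(s_{j+1})=-\dot w(t_j)J(s_j)+O(\delta^4\tau^2)$. This gives the second part of \eqref{eq:ind}.

Finally, $\dot wJ=\dot w(t_j)J(s_j)+O(\delta^4\tau^2)$ on $[s_j,s_{j+1}]$. So \eqref{eq:J} holds at every $s_j$, and by \eqref{eq:aff} it holds in between.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By Lemma~\ref{lem:low}, only the upper bound remains. Lemma~\ref{lem:transfer} applies with $D=\delta^6\tau$ and $Y=C\delta^3\tau^2$, because $\tau\le\delta^6$. So Lemma~\ref{lem:pred} holds for the nonlinear loop, and $e=O(\delta^3\tau^2)$.

To keep the constant, we must show that the unactuated error is of lower order. The reason is that a bounded delay cannot drift in one direction for long. We have $J(t)=\int_{\phi(t)}^t(t-\sigma)\dot\theta(\sigma)\,d\sigma$ and $\psi(\sigma)-\sigma=\theta(\sigma)+O(r\tau)$. By Fubini's theorem,
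\[
\int_t^{t+\delta}J=\int_t^{t+\delta}\dot\theta(\sigma)\frac{(\psi(\sigma)-\sigma)^2}2\,d\sigma+O(r\tau^3)
=\Big[\frac{\theta^3}6\Big]_t^{t+\delta}+O(\delta r^2\tau^2+r\tau^3)=O(\delta^6\tau^2).
\]
Define
\[
\bar y(t)=\frac1\delta\int_t^{t+\delta}y,\qquad P(t)=-\frac1\delta\int_0^\delta\Big(\int_t^{t+\sigma}y\Big)d\sigma .
\]
Then $y=\dot P+\bar y$ and $P=O(\delta^4\tau^2)$. Since $\dot w$ is Lipschitz, \eqref{eq:J} and the bound on $\int J$ give $\bar y=O(\delta^4\tau^2)$. Now \eqref{eq:fine} and \eqref{eq:J} yield
\[
e=-B_d\dot w\,J+O(\delta^4\tau^2).
\]
The result follows from $|J|\le r\tau^2/2$ and $\delta^4=r^{4/3}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:data}}\label{app:data}

\begin{proof}
\emph{Upper bound.} Take $k=\lceil\kappa\rceil+1$. For $h\in\mathcal H$ and a plan in $\mathcal P$, we have $\norm{h\circ z_d}_{C^\kappa}\le C$. So $\Phi_r(u_d)$, $\Phi_r(h\circ z_d)$ and $\Phi_r(w)$ are $O(r\tau^2)$, and $\Psi_k(h\circ z_d)=O(\tau^{\kappa+1})$. Theorem~\ref{thm:ctrl}(c) with $\nu=0$ gives the radius $C(\eps+r\tau^2+\tau^{\kappa+1})$.

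By Stone's theorem \cite{stone}, there is an estimator $\nu$ such that, for each $h\in\mathcal H$, with probability at least $3/4$, $\norm{\nu-h}\le Cq_N^\kappa$ everywhere on $[0,1]^l\times\X$. We project $\nu$ onto the ball of radius $\Delta$. This preserves the bound and, after enlarging $C$, makes it valid for all $N\ge2$. On this event \eqref{eq:mod} gives, for all plans,
\[
\Phi_r(\hat w)+\Phi_r(w-\hat w)+\Psi_k(w-\hat w)\le C(r\tau^2+\tau q_N^\kappa).
\]
Theorem~\ref{thm:ctrl}(c) then gives the radius $C(\eps+r\tau^2+\tau q_N^\kappa)$. Use the better of the two rules.

\emph{Lower bound.} Let a rule achieve the radius $\rho$. We may assume $\rho\le R_0$. Any plan supplies an equilibrium $x_0=x_d(0)$ with constant input $u_d(0)$. Fix a smooth, nondecreasing, eventually constant function $\vartheta:\R\to[0,1]$ that vanishes on $(-\infty,0]$ and is the identity on $[1/4,3/4]$. Consider the plans that stay at this equilibrium and have $\xi(t)=\vartheta(V(t-1))\mathbf e_1$. They belong to $\mathcal P$ for $0<V\le2c_0$, if $c_0$ is a small constant.

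First take $V=c_0$ and $h=c_1\xi_1\mathbf e_1$, with $c_1$ small. Then $\Phi_r(w)\ge cr\tau^2$, and Theorem~\ref{thm:main} gives $\rho\ge c(\eps+r\tau^2)$.

Next take $q=c_0\min\{\tau,q_N\}$ and $V=2q/\tau$. Choose $S=\lfloor1/(4q)\rfloor$ disjoint open intervals of length $2q$ in $[1/4,3/4]$, with centers $a_1<\dots<a_S$. Let $\zeta\ge0$ be smooth and supported in the unit ball, with $\zeta(0)>0$. For small $c_1$, the functions
\[
h_i(z)=c_1q^\kappa\,\zeta\Big(\frac{z-(a_i\mathbf e_1,x_0)}q\Big)\mathbf e_1,\qquad 1\le i\le S,
\]
belong to $\mathcal H$. They all give the same $u_0$.

Fix a data set, and hence a controller. Run it under $h_i$ and under $h_j$, where $i<j$, with $\theta\equiv\tau$, $\eta=0$ and $e(0)=0$. The runs agree until the time $T$ at which $\xi_1$ enters the $i$th interval. So the applied inputs agree until $T+\tau$, which is when $\xi_1$ leaves that interval. If both runs stay within $\rho$ of the plan, then \eqref{eq:int} gives
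\[
c\,\tau q^\kappa\le\Big\lVert\int_T^{T+\tau}h_i(z_d(t))\,dt\Big\rVert\le C\rho .
\]

Suppose that $C\rho<c\,\tau q^\kappa$. Then the sets $A_i$ of data on which the rule succeeds for $h_i$ are pairwise disjoint. Let $P_i$ be the law of the data under $h_i$, and $P_0$ the law under $h=0$. Fano's inequality \cite{tsy} gives
\[
\frac34\le\frac1S\sum_iP_i(A_i)\le\frac{\max_i\mathrm{KL}(P_i\,\|\,P_0)+\log2}{\log S}.
\]
For Gaussian noise, $\mathrm{KL}(P_i\,\|\,P_0)\le CNq^{2\kappa+l+n}\le Cc_0\log N$, with $C$ independent of $c_0$. Since $\log N\le\sqrt N$,
\[
\log S\ge\log\frac1{8c_0}+\frac{\log N}{2(2\kappa+l+n)} .
\]
For small $c_0$ these bounds contradict Fano's inequality. Hence $\rho\ge c\,\tau\min\{\tau,q_N\}^\kappa$, which completes the proof.
\end{proof}

\end{document}
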